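# Sharp warm start guarantees for patches of quantum landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mhiri et al. proved that curvature at one point of a quantum loss landscape forces a substantial loss variance on a surrounding patch. For $m$ parameters of bounded frequency and normalized curvature $c$, their general bound reaches radii of order $\sqrt{c/m}$. Here we prove a lower bound that holds at every radius, for arbitrary circuits and parameter correlations, and that accepts a derivative of any order in place of the curvature. On $n$ qubits with inverse-polynomial curvature, the variance is inverse polynomial for 99% of the radii up to $\sqrt{\log n/m}$. Moreover, no patch with $1/\mathrm{poly}(n)\le r=o\big(\sqrt{n/(m\log(2m/n))}\big)$ has a barren plateau. Explicit circuits show that these thresholds are optimal and that the bound has the correct worst-case dependence on the curvature, the radius and the number of parameters. We also disprove the conjecture that a barren plateau persists on every patch of constant width.

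## I. Introduction

A warm start draws the initial parameters of a variational quantum algorithm from a small patch around a promising point. Its aim is to avoid a barren plateau [2], on which the loss variance is exponentially small in the number of qubits $n$. The radius of the patch measures how much imprecision the strategy tolerates, so one would like to know how large it can be.

Guarantees were first proved for particular circuits and initializations [3–6]. Mhiri et al. [1] then gave a general theorem: if one second derivative at the center is inverse polynomial, so is the variance on a patch of radius $1/(\sqrt m\,\mathrm{poly}(n))$. Later work obtained guarantees along adiabatic paths [7, 8] and for non-linear losses [9, 10]. The radii in Refs. [1, 7, 9] all shrink with the curvature, or with the spectral gap that supplies it. For instance, Ref. [7] requires $r^2=O(\Delta_{\rm gap}/(m\|O\|))$. Kulshrestha et al. [11] treat wider distributions through a first-moment criterion. Its damping factor $(\sin r/r)^m$ is inverse polynomial up to $r\sim\sqrt{\log n/m}$, but the criterion does not bound the variance.

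In this work, we determine what a derivative at the center implies at every radius. The proof in Ref. [1] shows that the curvature survives averaging over the patch. On larger patches the average can vanish. Our main observation is that this requires the averages of higher derivatives to be large, and those contribute to the variance as well.

Concretely, we attach to a patch an integer $k$ that counts how many successive cancellations are possible. The general bound of Ref. [1] lies within the case $k=0$. We prove that $k$ cancellations cost at most a factor $[O(m/k)]^k$ in the variance at the worst radius, and only $e^{O(k)}$ at a typical radius. We then construct circuits that incur these costs.

Finally, Ref. [1] conjectures that a loss with a barren plateau also has one on every patch of constant width. We give a counterexample that uses one layer of single-qubit rotations.

## II. Preliminaries

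*Losses and circuits.* We work in the setting of Ref. [1],

$$
\mathcal L(\theta)=\mathrm{Tr}[U(\theta)\rho U^\dagger(\theta)O],\qquad U(\theta)=\prod_{l=1}^M V_l\,e^{-i\theta_{\mathcal S(l)}H_l}. \tag{1}
$$

The $V_l$ are fixed unitaries and the $H_l$ are Hermitian. The map $\mathcal S$ assigns one of $m$ parameters to each gate, so gates may share a parameter. The maximal frequency of $\theta_j$ is

$$
\omega_j=\sum_{l:\,\mathcal S(l)=j}\big(\lambda_{\max}(H_l)-\lambda_{\min}(H_l)\big).
$$

We use multi-index notation, operator norms and natural logarithms, and write $a_+=\max\{a,0\}$.

*Patches.* Fix a center $\phi$. We write $\mathrm{Var}_r$ for the variance of $\mathcal L(\theta)$ when $\theta$ is uniform on $\phi+[-r,r]^m$.

*Derivatives at the center.* Fix a multi-index $\alpha\ne0$ such that

$$
g:=|\partial^\alpha\mathcal L(\phi)|>0 .
$$

Gradients correspond to $\alpha=e_p$ and curvatures to $\alpha=2e_p$. We call a pair of positive numbers $(D,W)$ *admissible* if

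$$
\sum_{|\mu|=l}\frac{l!}{\mu!}\,\big|\partial^{\alpha+2\mu}\mathcal L(\phi)\big|\le DW^l\qquad\text{for all } l\ge0. \tag{2}
$$

This places no restriction on the circuit, because the pair

$$
D=\|O\|\,\omega^\alpha,\qquad W=\sum_{j=1}^m\omega_j^2 \tag{3}
$$

is always admissible (Lemma 1). The normalized derivative is $c:=g/D\in(0,1]$.

*The cancellation order.* For $x>0$ we define

$$
\kappa(x,c):=\max\{j\in\mathbb Z_{\ge0}:(x/j)^j\ge c\}, \tag{4}
$$

where $j=0$ always qualifies. It vanishes exactly when $x<c$, and it never exceeds $\max\{ex,\log(1/c)\}$ (Lemma 2).

## III. Main results

### A. Overview of the analysis

Section III B writes the variance as a sum of squares of averaged derivatives. Section III C states the lower bound, Theorem 1, and the resulting thresholds. Sections III D and III E discuss refined frequencies and applications. Section III F gives the matching circuits and the counterexample. All proofs are in the appendices.

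### B. Warm up: an exact formula for the variance

For a multi-index $\nu$, let $w_\nu$ be the probability density on $[-1,1]^m$ proportional to $\prod_j(1-u_j^2)^{\nu_j}$. Set

$$
M_\nu(r)=\mathbb E_{u\sim w_\nu}\big[(\partial^\nu\mathcal L)(\phi+ru)\big],\qquad N_\nu=\prod_j(2\nu_j+1)!!\,(2\nu_j-1)!!,
$$

with $(-1)!!=1$. Expanding the loss in Legendre polynomials gives

$$
\mathrm{Var}_r=\sum_{\nu\ne0}\frac{r^{2|\nu|}}{N_\nu}\,M_\nu(r)^2 . \tag{5}
$$

Expansions of this kind are classical, and their use for variance lower bounds is developed in Ref. [12].

The term $\nu=2e_p$ equals $r^4M_{2e_p}(r)^2/45$, which recovers the leading term in Ref. [1]. The difficulty is that $M_{2e_p}(r)$ can vanish once $r^2W$ is of order $c$. We handle this in two ways. At a fixed radius, we reconstruct $\partial^\alpha\mathcal L(\phi)$ from the averages $M_{\alpha+2\mu}(r)$ with $|\mu|\le k$. Across radii, we reconstruct it from $k+1$ values of the single function $M_\alpha$. In both cases $k=\kappa(r^2W,c)$ suffices.

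### C. General variance lower bounds

Let $A=\frac54m+\sum_j\alpha_j(\alpha_j+3)$ and $\binom{A+k}{k}=\prod_{i=1}^k(1+A/i)$.

**Theorem 1 (Lower bound on the loss variance at all radii).** *Consider a loss of the form (1), a center $\phi$, a multi-index $\alpha\neq0$ with $g>0$, and an admissible pair $(D,W)$.*

*(a) For every $r>0$, with $k=\kappa(r^2W,c)$,*

$$
\mathrm{Var}_r\ \ge\ \frac{g^2r^{2|\alpha|}}{2N_\alpha}\binom{A+k}{k}^{-1}. \tag{6}
$$

*(b) For every $R>0$ and $0<\delta<1$, with $k=\kappa(R^2W,c)$,*

$$
\mathrm{Var}_r\ \ge\ \frac{g^2r^{2|\alpha|}}{2N_\alpha}\left(\frac{\delta}{2e}\right)^{2k} \tag{7}
$$

*for all $r\in(0,R]$ outside a set of Lebesgue measure at most $\delta R$.*

To compare with Ref. [1], take $\alpha=2e_p$, so that $N_\alpha=45$, and use the pair (3). The general form of their theorem [1, Theorem 4] gives $\mathrm{Var}_r\ge g^2r^4/72$ under the condition

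$$
r^2\le\frac{9c^2}{128\,c\sum_{j\ne p}\omega_j^2+256\,\omega_p^2}.
$$

This condition implies $r^2W\le 9c/128$, and hence $k=0$. On that range our proof gives $g^2r^4/47$ (see Appendix B). The main gain is on larger patches, as the next statement shows.

**Corollary 1 (Optimal patch sizes).** *Suppose that $n\le m\le\mathrm{poly}(n)$, that $|\alpha|=O(1)$, and that $g,c,r\ge1/\mathrm{poly}(n)$. Each condition on $x=r^2W$ in the table implies the guarantee in its row.*

| Guarantee | At the radius $r$ | For 99% of the radii in $(0,r]$ |
|---|---|---|
| Variance $\ge 1/\mathrm{poly}(n)$ | $x\le n^{-\Omega(1)}$; or $x=O(1)$ if $c=\Omega(1)$ | $x=O(\log n)$ |
| Variance $\ge e^{-o(n)}$ | $x=o\big(n/\log(2m/n)\big)$ | $x=o(n)$ |

*None of these conditions can be weakened. Given $m(n)$ and $r(n)\le1$ as above for which $x=mr^2$ violates one of them, the corresponding guarantee fails for some family of $n$-qubit losses that meets the other hypotheses with $\alpha=2e_1$, $D=1$ and $W=m$.*

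Thus the radius $\sqrt{c/W}$ can be replaced by $n^{-\varepsilon}/\sqrt W$ for any fixed $\varepsilon>0$, whichever inverse polynomial $c$ is. The degree of the polynomial in the variance bound then depends on $\varepsilon$, which is unavoidable by Theorem 2 below. If the radius is drawn at random, it can be as large as $\sqrt{\log n/W}$.

### D. The role of Fourier frequencies

Condition (2) involves derivatives at the center only, so $W$ can be much smaller than in (3). For example, let the $V_l$ be Clifford gates, let the rotations be $e^{-i\theta_jP_j/2}$ with Pauli strings $P_j$ and independent angles, and take $\phi=0$ and $O=\sum_Q a_QQ$ in the Pauli basis.

At the center, $\partial_j^2$ multiplies the contribution of $Q$ by $-1$ if $P_j$ anticommutes with the back-propagated $Q$, and by $0$ otherwise. For $\alpha=2e_p$ we may therefore take $D=\sum_Q|a_Q|$, with $W$ the largest number of anticommuting generators met by one term of $O$.

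For uncorrelated parameters, Ref. [1] also has a small-radius bound in terms of effective frequencies. Equation (5) strengthens that bound too. Write $O(\theta)=U^\dagger(\theta) OU(\theta)$ and

$$
g_p=|\partial_p^2\mathcal L(\phi)|,\qquad E_j=\|\partial_j^2O(\phi)\|,\qquad E_{pj}=\|\partial_p^2\partial_j^2O(\phi)\|.
$$

The last two quantities are the squared effective frequencies of Ref. [1].

**Proposition 1 (Effective frequencies).** *If $M=m$ and $\mathcal S(l)=l$, then for every $r>0$,*

$$
\mathrm{Var}_r\ge\frac{r^4}{45}\sum_{p=1}^m\Big(g_p-\frac{r^2}{6}\Big[\omega_p^2\sum_{j<p}E_j+\sum_{j\ge p}E_{pj}\Big]\Big)_+^2 .
$$

*This implies the bound of [1, Theorem 3].*

### E. Applications

*Regions of attraction.* Suppose that the circuit at $\phi$ prepares the non-degenerate ground state of $O$. Suppose also that the gate acting first on $\rho$ has generator $H$ and an unshared parameter. The proof of [1, Corollary 1] shows that the curvature in this parameter is at least $2\Delta_{\rm gap}\mathrm{Var}_\rho(H)$.

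With bounded frequencies and $\mathrm{Var}_\rho(H)=\Omega(1)$, we get $W=O(m)$ and $c=\Omega(\Delta_{\rm gap}/\|O\|)$. As long as the gap and this ratio are inverse polynomial, they no longer limit the radius. For example, take $m=n^2$ and $\Delta_{\rm gap}/\|O\|=n^{-2}$. The gap-based guarantees of Refs. [1, 7] reach $r\sim n^{-2}$. Corollary 1 gives inverse-polynomial variance at $r=n^{-1-\varepsilon}$, and at most radii up to $\sqrt{\log n}/n$.

*Quadratic losses.* Consider $\sum_a w_a(z_a(\theta)-t_a)^2$, where each $z_a$ is the expectation value of an observable of norm at most one, $|t_a|\le1$, and the $w_a$ are probabilities. This includes the maximum mean discrepancy loss of Ref. [9]. On two copies of the circuit it has the form (1), with $\|O\|\le4$ and frequencies $2\omega_j$. Theorem 1 therefore applies.

### F. Fundamental limitations on warm start guarantees

The following circuits have $\|O\|\le1$ and $m\ge2$ uncorrelated parameters with $\omega_j=1$. Thus $(D,W)=(1,m)$ is admissible. The center is $\phi=0$.

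**Theorem 2 (Matching upper bounds).**

*(a) Let $0<c\le\frac12$ and $0<R\le1$, and let $h$ be an integer with*

$$
1\le h\le\min\{\kappa(mR^2/51,c),\,m/2\}.
$$

*There is such a loss on at most $1+h\log_2(2m/h)$ qubits with $\partial_1^2\mathcal L(0)=c$ and*

$$
\mathrm{Var}_r\le\frac{c^2r^4}{20}\left[\frac{2h}{m}+\Big(1-\frac{r^2}{R^2}\Big)^2\right]^h\qquad\text{for all }0<r\le R. \tag{8}
$$

*(b) There is such a loss on $1+\lceil\log_2m\rceil$ qubits with $\partial_1^2\mathcal L(0)=\frac12$ and $\mathrm{Var}_r\le e^{-mr^2/26}$ for all $0<r\le1$.*

To see the match, let $R\le1/8$ and suppose that $k=\kappa(mR^2,c)$ lies between $1$ and $m/2$. For an absolute constant $C$, the better of (6) and (7) gives

$$
\mathrm{Var}_r\ge c^2r^4\big[C^{-1}(k/m+\delta^2)\big]^k
$$

outside a fraction $\delta$ of the radii in $(0,R]$. Theorem 2(a), with $h=k$ and radius $8R$, gives

$$
\mathrm{Var}_r\le c^2r^4\big[C(k/m+\delta^2)\big]^k
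$$

on a fraction $\delta$ of the radii in $(0,8R]$. In this range only absolute constants remain to be improved.

For polynomial scalings the two theorems determine the worst case up to a constant factor. Let $c=m^{-a}$ and $r^2=m^{-1-\gamma}$, where $a>\gamma>0$ are fixed and $a/\gamma$ is not an integer. For large $m$, both cancellation orders equal $\lfloor a/\gamma\rfloor$. The smallest possible variance is therefore

$$
\Theta\big(c^2r^4\,m^{-\lfloor a/\gamma\rfloor}\big).
$$

These limitations concern the worst case. A particular landscape can do much better, even if it has a barren plateau.

**Proposition 2 (Constant-width patches need not be barren).** *Fix $0<r_0<\pi$ and put $\eta=\sin(r_0)/(2r_0)$. Let*

$$
\rho=|0\rangle\langle0|^{\otimes n},\qquad U(\theta)=\bigotimes_{j=1}^ne^{-i\theta_jY/2},\qquad O=\Big(\frac1n\sum_jZ_j-\eta\Big)_+ .
$$

*On the full landscape, $\mathrm{Var}_\pi\le e^{-\eta^2n/2}$. Around $\phi=0$, however, $\mathrm{Var}_r=\Theta(1/n)$ for every fixed $r\in(0,r_0]$.*

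This disproves the conjecture in [1, Sec. III F]. It is consistent with [1, Proposition 1], which here concerns only radii closer to $\pi$ than $r_0$.

## IV. Discussion

Theorems 1 and 2 identify how much variance curvature at a point guarantees in the worst case. A fixed radius and a typical radius behave differently. In many dimensions a uniformly sampled patch concentrates near a thin shell, and a loss can be designed to be nearly constant there. Bounded frequencies prevent this from happening on many well-separated shells. Drawing the radius at random is therefore a simple way to strengthen the guarantee of an initialization scheme.

Several questions remain. For circuits with extensive generators, such as the Hamiltonian variational ansatz, effective frequencies can be far smaller than maximal ones, and Proposition 1 exploits this only before the first cancellation. Proposition 2 uses a shallow circuit and a global observable, so the conjecture of Ref. [1] may still hold for deep unstructured circuits. Finally, as in the earlier work, a variance bound concerns the signal at initialization and does not imply convergence to a good minimum.

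## Appendix A: Preliminaries

### 1. Bounded derivatives

Bounds of the following type are standard; compare Ref. [1].

**Lemma 1.** *The loss (1) extends to an entire function, and $|\partial^\nu\mathcal L(\theta)|\le\|O\|\omega^\nu$ for real $\theta$. In particular, the pair (3) is admissible.*

*Proof.* The loss is a finite sum of exponentials, so it is entire. Adding a multiple of the identity to $H_l$ does not change it. We may thus assume that $\|H_l\|$ is half the spread of the spectrum of $H_l$.

By the product rule, $\partial_j$ inserts $\pm iH_l$ at one of the two occurrences of a gate $l$ with $\mathcal S(l)=j$. The norms of the possible insertions sum to $\omega_j$. Iterating gives the derivative bound, and the multinomial theorem then gives (2). ∎

### 2. The cancellation order

**Lemma 2.** *Let $x>0$, $0<c\le1$ and $k=\kappa(x,c)$.*

*(i) Every integer $1\le j\le k$ satisfies $(x/j)^j\ge c$. In particular, $k=0$ exactly when $x<c$.*

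*(ii) We have $\lfloor x\rfloor\le k\le\max\{ex,\log(1/c)\}$. If $x<1$, then $k\le\log(1/c)/\log(1/x)$.*

*(iii) With $s=x/6$,*

$$
\tau:=\frac{e^{2s}s^{k+1}}{c\,(k+1)!}<\frac14 .
$$

*Proof.* (i) The function $j\log(x/j)$ is concave, and it is at least $\log c$ at $j=0$ and at $j=k$.

(ii) Every $j\le x$ qualifies in (4). If $j$ exceeds both $ex$ and $\log(1/c)$, then $(x/j)^j<e^{-j}<c$. Every qualifying $j$ satisfies $x^j\ge c$, which gives the last claim.

(iii) Put $K=k+1$. Then $(6s/K)^K<c\le1$, so $s<K/6$. Since $K!\ge e(K/e)^K$ and $e^{4/3}<6$,

$$
\tau\le\frac1{ec}\Big(\frac{e^{4/3}}6\Big)^K\Big(\frac{6s}K\Big)^K<\frac{e^{1/3}}6<\frac14 .\qquad∎
$$

### 3. Legendre expansion

We use the Legendre polynomials

$$
P_d(u)=\frac1{2^dd!}\frac{\mathrm d^d}{\mathrm du^d}(u^2-1)^d=\sum_{0\le l\le d/2}\frac{(-1)^l(2d-2l-1)!!}{2^l\,l!\,(d-2l)!}\,u^{d-2l}. \tag{A1}
$$

They form a complete orthogonal system for the uniform distribution on $[-1,1]$, with $\mathbb E[P_d^2]=1/(2d+1)$. On that interval $|P_d^{(q)}|\le(d+1)^{2q}$.

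**Lemma 3.** *Equation (5) holds. Moreover, for every $r>0$,*

$$
\partial^\alpha\mathcal L(\phi)=\sum_\mu(-1)^{|\mu|}\,b_\mu\,r^{2|\mu|}M_{\alpha+2\mu}(r), \tag{A2}
$$

*where*

$$
b_\mu=\prod_j\frac{(2\alpha_j+2\mu_j-1)!!}{2^{\mu_j}\mu_j!\,(2\alpha_j+4\mu_j-1)!!}\le\frac1{6^{|\mu|}\mu!}. \tag{A3}
$$

*Proof.* Let $f(u)=\mathcal L(\phi+ru)$ and $P_\nu(u)=\prod_jP_{\nu_j}(u_j)$, with $u$ uniform on $[-1,1]^m$. Integrate by parts $\nu_j$ times in each variable, using the first expression in (A1). The boundary terms vanish. Since $\mathbb E[(1-u_j^2)^d]=2^dd!/(2d+1)!!$, we obtain

$$
\mathbb E[fP_\nu]=\frac{r^{|\nu|}M_\nu(r)}{\prod_j(2\nu_j+1)!!}.
$$

Parseval's identity gives (5), and the expansion of $f$ is

$$
f(u)=\sum_\nu\frac{r^{|\nu|}M_\nu(r)}{\prod_j(2\nu_j-1)!!}\,P_\nu(u).
$$

Cauchy's estimate gives $|M_\nu(r)|\le C\,\nu!\,(2r)^{-|\nu|}$ with $C$ independent of $\nu$. As $d!\le(2d-1)!!$, the coefficients are at most $C2^{-|\nu|}$ in modulus. The series may therefore be differentiated term by term.

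Apply $\partial^\alpha$ at $u=0$. By (A1), only the indices $\nu=\alpha+2\mu$ contribute, and

$$
P_{q+2l}^{(q)}(0)=(-1)^l\frac{(2q+2l-1)!!}{2^ll!}.
$$

Dividing by $r^{|\alpha|}$ gives (A2). Finally, $(2q+4l-1)!!/(2q+2l-1)!!$ is a product of $l$ integers, each at least $3$. This gives the inequality in (A3). ∎

**Lemma 4.** *There are numbers $0\le a_{\nu,\lambda}\le1/(6^{|\lambda|}\lambda!)$, with $a_{\nu,0}=1$, such that for all $r$,*

$$
M_\nu(r)=\sum_\lambda a_{\nu,\lambda}\,r^{2|\lambda|}\,\partial^{\nu+2\lambda}\mathcal L(\phi).
$$

*Proof.* Average the Taylor series of $\partial^\nu\mathcal L$ at $\phi$, which converges absolutely and uniformly on the patch. Under $w_\nu$ the coordinates are independent and symmetric, so only even powers remain.

The density of $u_j$ is non-increasing in $|u_j|$, so $\mathbb E[u_j^{2l}]\le1/(2l+1)$. Hence

$$
\frac{\mathbb E[u_j^{2l}]}{(2l)!}\le\frac1{(2l+1)!}=\frac1{2^l\,l!\,(2l+1)!!}\le\frac1{6^ll!}.\qquad∎
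$$

## Appendix B: General variance lower bounds

### 1. Proof of Theorem 1(a)

Put $s=r^2W/6$, and let $\tau<1/4$ be as in Lemma 2(iii).

*Step 1. Truncating the reconstruction formula.* For a multi-index $\sigma$ with $|\sigma|=l+i$, Vandermonde's identity gives

$$
\sum_{\mu+\lambda=\sigma,\ |\mu|=l}\frac1{\mu!\,\lambda!}=\frac{(l+i)!}{\sigma!\;l!\;i!}.
$$

Using (A3), Lemma 4, this identity and (2), in that order,

$$
\begin{aligned}
\sum_{|\mu|=l}b_\mu r^{2l}|M_{\alpha+2\mu}(r)|
&\le\sum_{i\ge0}\Big(\frac{r^2}6\Big)^{l+i}\sum_{|\mu|=l,\,|\lambda|=i}\frac{|\partial^{\alpha+2\mu+2\lambda}\mathcal L(\phi)|}{\mu!\,\lambda!}\\
&\le\sum_{i\ge0}\frac{Ds^{l+i}}{l!\,i!}=De^s\frac{s^l}{l!}.
\end{aligned}
$$

The terms of (A2) with $|\mu|>k$ therefore have total modulus at most $De^{2s}s^{k+1}/(k+1)!=\tau g$. It follows that

$$
(1-\tau)g\le\sum_{|\mu|\le k}b_\mu r^{2|\mu|}|M_{\alpha+2\mu}(r)| .
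$$

*Step 2. Comparing with the variance.* The indices $\alpha+2\mu$ are distinct and non-zero. Multiply the last inequality by $r^{|\alpha|}$, and apply the Cauchy–Schwarz inequality and (5):

$$
(1-\tau)^2g^2r^{2|\alpha|}\le\mathrm{Var}_r\sum_{|\mu|\le k}b_\mu^2N_{\alpha+2\mu}. \tag{B1}
$$

*Step 3. Summing the weights.* We have $b_\mu^2N_{\alpha+2\mu}=\prod_jt(\alpha_j,\mu_j)$, where

$$
t(q,l)=(2q+4l+1)\left(\frac{(2q+2l-1)!!}{2^ll!}\right)^2 .
$$

With $y=q+\frac12$,

$$
\frac{t(q,l+1)}{t(q,l)}=\frac{(2l+y+2)(l+y)^2}{(2l+y)(l+1)^2}\le\frac{l+y(y+2)}{l+1}.
$$

The inequality holds because

$$
(2l+y)(l+1)(l+y^2+2y)-(2l+y+2)(l+y)^2=2y^2l^2+(y^3+y)l\ge0 .
$$

Thus $\sum_lt(q,l)z^l$ is bounded coefficient by coefficient by $t(q,0)(1-z)^{-y(y+2)}$, where $y(y+2)=q(q+3)+\frac54$. The product of these series over all coordinates is bounded in the same sense by $N_\alpha(1-z)^{-A}$. Summing the coefficients up to degree $k$ gives

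$$
\sum_{|\mu|\le k}b_\mu^2N_{\alpha+2\mu}\le N_\alpha\binom{A+k}k .
$$

Inserting this in (B1) and using $(1-\tau)^2>1/2$ proves (6). ∎

If $r^2W\le9c/128$, then $k=0$ and $\tau<0.013$. For $\alpha=2e_p$, inequality (B1) then gives the constant $1/47$ quoted in Section III C.

### 2. Proof of Theorem 1(b)

We use the interpolation argument behind Remez inequalities for smooth functions; see Ref. [13].

*Step 1. Reducing to one variable.* Put $s=R^2W/6$ and $G(t)=M_\alpha(R\sqrt t)$. By Lemma 4 and (2), $G$ is a power series whose $l$-th coefficient is at most $Ds^l/l!$ in modulus, and $|G(0)|=g$. Lemma 2(iii) then gives

$$
\max_{0\le t\le1}\frac{|G^{(k+1)}(t)|}{(k+1)!}\le\frac{De^ss^{k+1}}{(k+1)!}<\frac g4. \tag{B2}
$$

Define

$$
\mathcal B=\Big\{v\in(0,1]:|G(v^2)|<\tfrac34\,g\,(\delta/2e)^k\Big\}.
$$

If $r\in(0,R]$ and $r/R\notin\mathcal B$, the term $\nu=\alpha$ of (5) gives (7). It remains to show that $\mathcal B$ has measure at most $\delta$. For $k=0$ it is empty by (B2), so let $k\ge1$.

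*Step 2. Interpolating from the exceptional set.* Suppose that the measure of $\mathcal B$ exceeds $\delta$. Then some residue class modulo $\delta/k$ meets $\mathcal B$ in at least $k+1$ points. Choose such points $v_0<\dots<v_k$, so that $|v_i-v_j|\ge|i-j|\delta/k$.

The Lagrange basis polynomials $\ell_i$ for the nodes $v_i^2$ satisfy

$$
|\ell_i(0)|=\prod_{j\ne i}\frac{v_j^2}{(v_j+v_i)|v_j-v_i|}\le\frac{(k/\delta)^k}{i!\,(k-i)!}.
$$

Hence $\sum_i|\ell_i(0)|\le(2k/\delta)^k/k!\le(2e/\delta)^k$. All nodes lie in $[0,1]$, so by (B2) the interpolation error at $0$ is less than $g/4$. Therefore

$$
g=|G(0)|<\sum_i|\ell_i(0)|\,|G(v_i^2)|+\frac g4<g,
$$

which is a contradiction. ∎

### 3. Proof of Proposition 1

By (5), $\mathrm{Var}_r\ge\frac{r^4}{45}\sum_pM_{2e_p}(r)^2$. We compare $M_{2e_p}(r)$ with $\partial_p^2\mathcal L(\phi)$ one gate at a time, following the ordering used in Ref. [1].

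For $j=1,\dots,m$ in turn, replace the random coordinate $\phi_j+ru_j$ by $\phi_j$. The $u_j$ are independent, with $\mathbb E[u_j]=0$ and $\mathbb E[u_j^2]\le1/3$. By Taylor's theorem, step $j$ changes the average by at most

$$
\frac{r^2}6\sup\|\partial_j^2\partial_p^2O(\theta)\|,
$$

where the supremum is over points with $\theta_i=\phi_i$ for all $i<j$.

The operator $O(\theta)$ arises by conjugating $O$ with gates $1,2,\dots,m$ in that order. The derivative $\partial_j^2$ inserts $-[H_j,[H_j,\cdot]]$, which commutes with the $j$-th rotation.

- If $j\ge p$, unitary invariance makes the norm independent of $\theta_j,\dots,\theta_m$. It therefore equals $E_{pj}$.
- If $j<p$, the operator has norm $E_j$ after gate $j$. Since $\|[H_p,X]\|\le\omega_p\|X\|$, the final norm is at most $\omega_p^2E_j$.

Summing over $j$ proves the bound.

For the comparison, the summands in [1, Theorem 3] are $\frac{r^4}{45}[(g_p-a_pr^2)^2-\beta_pr^2]$, on a range where $g_p\ge a_pr^2$. There

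$$
6a_p=4\omega_p^2\sum_{j<p}E_j+\sum_{j>p}E_{pj},\qquad \beta_p\ge\tfrac23\omega_p^2E_p^2 .
$$

On that range our $p$-th square is at least

$$
\big(g_p-a_pr^2-E_{pp}r^2/6\big)_+^2\ge(g_p-a_pr^2)^2-g_pE_{pp}r^2/3 .
$$

Finally, $g_pE_{pp}/3\le\omega_p^2E_p^2/3\le\beta_p$. ∎

## Appendix C: Upper bounds on the loss variance

### 1. Proof of Theorem 2

*Step 1. One rotation.* Let $p(\theta)=\sin^2(\theta/2)$, and let $\bar p(r)$ be its mean on $[-r,r]$, where $r\le1$. From $\theta^2/4-\theta^4/48\le p\le\theta^2/4$ we get

$$
\bar p(r)\ge\frac{19r^2}{240},\qquad\mathbb E[p^2]\le\frac{r^4}{80}\le2\bar p(r)^2. \tag{C1}
$$

In particular, $\mathrm{Var}[p]\le\bar p^2$. The formula $\bar p(r)=\int_0^1\sin^2(ru/2)\,\mathrm du$ shows that $\bar p(r)$ increases and $\bar p(r)/r^2$ decreases on $(0,1]$.

*Step 2. One block.* Take a register of $\lceil\log_2(B+1)\rceil$ qubits in the state $|0\rangle$. Apply $B$ rotations with independent angles and generators

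$$
H_j=\tfrac12\big(|0\rangle\langle j|+|j\rangle\langle0|\big),\qquad j=1,\dots,B .
$$

Each has frequency $1$. Level $j$ is empty before gate $j$, so that gate multiplies the amplitude of $|0\rangle$ by $\cos(\theta_j/2)$. The final probability of $|0\rangle$ is

$$
T=\prod_{j=1}^B\big(1-p(\theta_j)\big).
$$

This is the product fidelity studied in Ref. [14], realized on logarithmically many qubits.

Put $y=1-\bar p(r)$, $z=\mathbb E[(1-p)^2]\in[y^2,y]$, and $F(r)=1-\mathbb E[T]=1-y^B$. Then

$$
\mathrm{Var}[T]=z^B-y^{2B}\le B(z-y^2)z^{B-1}\le B\bar p^2y^{B-1}.
$$

The arithmetic–geometric mean inequality gives $F(r)=\bar p\sum_{i=0}^{B-1}y^i\ge B\bar p\,y^{(B-1)/2}$. Hence

$$
\mathrm{Var}[T]\le F(r)^2/B. \tag{C2}
$$

As a function of $\bar p$, $F$ is increasing, concave and zero at zero. Step 1 thus gives

$$
r^2/R^2\le F(r)/F(R)\le1\qquad(0<r\le R\le 1). \tag{C3}
$$

*Step 3. Centering a block at radius $R$.* Define the observable

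$$
Q=I-\frac{I-|0\rangle\langle0|}{F(R)},
$$

whose expectation value is $X=1-(1-T)/F(R)$. At the center, $X=1$. On the patch of radius $r\le R$, (C2) and (C3) give

$$
\mathbb E[X^2]\le\frac1B+\Big(1-\frac{r^2}{R^2}\Big)^2. \tag{C4}
$$

The eigenvalues of $Q$ are $1$ and $-(1-F(R))/F(R)$. Since $F/(1-F)=(1-\bar p)^{-B}-1\ge B\bar p$,

$$
\|Q\|\le\max\Big\{1,\frac1{B\bar p(R)}\Big\}. \tag{C5}
$$

*Step 4. Combining $h$ blocks.* Let $B=\lfloor(m-1)/h\rfloor\ge1$. Then $2Bh\ge(B+1)h\ge m$, so $B\ge m/(2h)$.

Use $h$ independent blocks and one more qubit, which starts in $|0\rangle$ and is rotated by $e^{-i\theta_1Y/2}$. Assign any remaining parameters to final rotations $e^{-i\theta_jZ/2}$ of that qubit. Since $\lceil\log_2(B+1)\rceil\le\log_2(2B)$, this uses at most $1+h\log_2(2m/h)$ qubits. Take

$$
O=2c\,|1\rangle\langle1|\otimes Q^{\otimes h},\qquad\text{so that}\qquad\mathcal L=2c\,p(\theta_1)\prod_{i=1}^hX_i .
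$$

Then $\partial_1^2\mathcal L(0)=c$. By (C1) and Lemma 2(i),

$$
\big(B\bar p(R)\big)^h\ge\Big(\frac{19mR^2}{480h}\Big)^h\ge2^h\Big(\frac{mR^2}{51h}\Big)^h\ge2c .
$$

Together with (C5) and $2c\le1$, this gives $\|O\|\le1$. By independence,

$$
\mathrm{Var}_r\le\mathbb E[\mathcal L^2]=4c^2\,\mathbb E[p^2]\,\big(\mathbb E[X^2]\big)^h .
$$

Inserting (C1), (C4) and $1/B\le2h/m$ proves (a).

*Step 5. Part (b).* Use the extra qubit, one block with $B=m-1$, and $O=|1\rangle\langle1|\otimes|0\rangle\langle0|$. Then $\mathcal L=p(\theta_1)T$ has curvature $1/2$ at the center, and

$$
\mathrm{Var}_r\le\mathbb E[T]\le e^{-(m-1)\bar p(r)}\le e^{-mr^2/26}.\qquad∎
$$

### 2. Proof of Corollary 1

Put $\Lambda=\log(2m/n)$, so that $\log2\le\Lambda=O(\log n)$. Fix a constant $C\ge2$. For small $\eta>0$, the function $t\log(Cm/t)$ increases on $0<t\le\eta n/\Lambda$. On that range,

$$
t\log\frac{Cm}t\le\frac{\eta n}\Lambda\Big(\log\frac{Cm}n+\log\Lambda+\log\frac1\eta\Big)=O\Big(n\eta\log\frac1\eta\Big). \tag{C6}
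$$

*Step 1. Sufficiency at a given radius.* We have $A=O(m)$ and $\log(1/c)=O(\log n)$, and the prefactor in (6) is at least inverse polynomial.

If $x\le n^{-\Omega(1)}$, or if $x=O(1)$ and $c=\Omega(1)$, then Lemma 2(ii) gives $k=O(1)$. The binomial coefficient in (6) is then polynomial in $n$.

If $x=o(n/\Lambda)$, the same lemma gives $k=o(n/\Lambda)$. For $k\ge1$ we have $\binom{A+k}k\le(e(A+k)/k)^k$, which is $e^{o(n)}$ by (C6).

*Step 2. Sufficiency at most radii.* Apply Theorem 1(b) with $R=r$ and $\delta=1/200$, and discard also the radii below $r/200$. On the remaining radii the variance is at least $e^{-O(k)}/\mathrm{poly}(n)$. Since $k=O(x+\log n)$, both entries of the last column follow.

*Step 3. Necessity at a given radius.* It suffices to make the guarantee fail along a subsequence of values of $n$. We use Theorem 2(a) with $R=r$, which gives $\mathrm{Var}_r\le(2h/m)^h$, and add idle qubits to reach $n$.

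If $x\le n^{-\Omega(1)}$ fails, then $x\ge n^{-o(1)}$ along a subsequence, and we take $c=1/n$. If $x=O(1)$ fails, then $x\to\infty$ along a subsequence, and we take $c=1/2$. In both cases $\kappa(x/51,c)\to\infty$. We can thus choose $h\to\infty$ with $h\le\log n$. The circuit needs $O(\log^2n)$ qubits, and its variance is $n^{-\omega(1)}$.

If $x=o(n/\Lambda)$ fails, then $x\ge\varepsilon n/\Lambda$ along a subsequence, for some $\varepsilon>0$. Take $c=1/2$ and $h=\lfloor\eta n/\Lambda\rfloor$ with a small constant $\eta\le\varepsilon/51$. Lemma 2(ii) gives $h\le\kappa(x/51,c)$. For $\eta$ small enough we have $h\le n/4$, and by (C6) the circuit fits on $n$ qubits. Then $2h/m\le e^{-\Lambda}$, so $\mathrm{Var}_r\le e^{-h\Lambda}=e^{-\Omega(n)}$.

*Step 4. Necessity at most radii.* The loss in Theorem 2(b) needs $O(\log n)$ qubits and has variance at most $e^{-x/104}$ at every radius in $[r/2,r]$. Along a subsequence, this is $n^{-\omega(1)}$ if $x=O(\log n)$ fails, and $e^{-\Omega(n)}$ if $x=o(n)$ fails. ∎

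## Appendix D: Counterexample on patches of constant width

*Proof of Proposition 2.* Sample $\theta$ from the patch of radius $r$ and measure every $Z_j$. The outcomes are independent signs with mean $\sin r/r$. By Hoeffding's inequality, their average $\bar Z$ deviates from this mean by at least $\eta$ in a given direction with probability at most $e^{-\eta^2n/2}$.

For $r=\pi$ the mean is zero. Since $0\le O\le I$,

$$
\mathrm{Var}_\pi\le\mathbb E[\mathcal L]\le\Pr[\bar Z>\eta]\le e^{-\eta^2n/2}.
$$

For $r\le r_0$ the mean is at least $2\eta$. The identity $a_+=a+(-a)_+$ gives

$$
\mathcal L(\theta)=\frac1n\sum_j\cos\theta_j-\eta+\mathcal R(\theta),
$$

where $\mathcal R(\theta)\in[0,2]$ is the expectation value of $(\eta-\bar Z)_+$ at the parameters $\theta$. Hence

$$
\mathbb E[\mathcal R^2]\le4\Pr[\bar Z<\eta]\le4e^{-\eta^2n/2}.
$$

The triangle inequality for standard deviations now gives

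$$
\Big|\sqrt{\mathrm{Var}_r}-\sqrt{\mathrm{Var}[\cos\theta_1]/n}\Big|\le2e^{-\eta^2n/4}.
$$

For fixed $r>0$, $\mathrm{Var}[\cos\theta_1]$ is a positive constant. Therefore $\mathrm{Var}_r=\Theta(1/n)$. ∎
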